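\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fib}{\mathrm{Fib}}
\DeclareMathOperator{\tp}{top}

\begin{document}

\title{\bf When does a multivariate quantile regression define a distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies whether the linear multivariate quantile regression (MQR) of Galvao and Montes-Rojas describes a probability distribution at every point of a polytope of covariate values. With one outcome it is enough to check the vertices. With $m\geq2$ outcomes and smooth coefficients, it is enough to check the faces of dimension at most $3\cdot2^{m-1}-m-3$, and this number cannot be lowered. The paper also determines what validity at the vertices does guarantee. With two outcomes, the implied mass of a rectangle is at least $-1/2$. With three or more, the implied distribution function may decrease: a point of the $\tau$-quantile graph can lie below a point of a graph of lower level $\tau'$ if and only if $1-\tau'<(m-1)(1-\tau)$. Its slope in the rank of the first outcome is bounded by the $(m-1)$-th Fibonacci number. All these bounds are sharp, and none of the failures involves quantile crossing.
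\end{abstract}

\section{Introduction}

A linear quantile regression (QR) model describes a probability distribution wherever its quantiles do not cross. An average of quantile functions is again a quantile function (see, e.g., \citealp{Genest92}). Hence a model that is valid at the vertices of a polytope of covariate values is valid on the whole polytope. Many noncrossing estimators rest on this fact, from \citet{Bondell10} to the quantile vector autoregression of \citet{Ando26}.

For several outcomes, \citet{GM25}, henceforth GM, propose a multivariate quantile regression (MQR) for the level sets of the joint distribution function. They run a linear QR for the first outcome, then a linear QR for the second on the observations below the first fit, and so on. The product of the quantile indices is the joint probability of falling below all the fits. GM study the limiting distribution of the coefficients, and interpret the model through the quantile graphs that it gives at chosen covariate values.

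This paper asks whether these graphs are the level sets of any distribution function. We call the model \emph{coherent} at a covariate value if they are. The answer determines which coefficient functions can describe a data generating process, and where an estimator must be constrained if its output is to be read as a distribution. It also matters under correct specification, whenever the model is evaluated between support points, as at the mean of a dummy variable. To our knowledge, the question has not been studied.

Our main result is the multivariate counterpart of the vertex check. For $m\geq2$ outcomes, a smooth model is coherent on a polytope as soon as it is coherent on all faces of dimension at most
\[
d_m:=3\cdot2^{m-1}-m-3,
\]
and no smaller number works. Thus edges suffice for two outcomes, while three, four and five outcomes require faces of dimension $6$, $17$ and $40$. For two outcomes we turn the edge condition into an explicit inequality. We then obtain sharp bounds for models that are known to be coherent only at the vertices.

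The intuition is as follows. Each MQR equation is linear in the quantiles of a different subpopulation. The probability of a rectangle is a difference of probabilities computed from several such subpopulations. Averaging quantiles keeps each of them valid, but it does not preserve the sign of the difference.

Section \ref{bivariate} treats two outcomes. Section \ref{multivariate} states the general results. Section \ref{comparison} relates them to earlier work, and Section \ref{conclusion} concludes. The Appendix contains the proofs.

\section{Motivation and the bivariate case}\label{bivariate}

\subsection{The unconditional case}

Let $(Y_1,Y_2)$ have a positive density on $\R^2$. For $0<\tau<u<1$, define $q=(q_1,q_2)$ by
\[
P[Y_1\leq q_1(u)]=u,\qquad P[Y_1\leq q_1(u),\,Y_2\leq q_2(u,\tau)]=\tau .
\]
In GM's notation, $u=\tau_1$ and $\tau=\tau_1\tau_{2|1}$. The $\tau$-quantile graph is traced by varying $u$.

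Now start from any continuous $q$ such that $q_1$ and each $q_2(u,\cdot)$ are increasing bijections onto $\R$. We call such a map \emph{noncrossing}. Its graphs of different levels are disjoint, and it determines functions $H_1$ and $H$ through
\[
H_1(q_1(u))=u,\qquad H(q_1(u),q_2(u,\tau))=\tau .
\]
The map is \emph{coherent} if $H$ is a distribution function. In any case, the \emph{mass} of a rectangle is the usual alternating sum of $H$ over its corners.

\subsection{The regression case}

In the linear model, $q$ is an affine function of covariates $x$ that range over a polytope $\X$. Its value at any $x$ is a convex combination of its values at the vertices. Convex combinations preserve noncrossing, but they do not preserve coherence. Throughout, $\Phi$ is the standard normal distribution function.

\begin{example}\label{ex1}
Let $Y_1$ and $\varepsilon$ be independent standard normals. In two groups $x=\pm1$, let
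\[
Y_2=x\,\mathrm{sign}(Y_1)+\sigma\varepsilon .
\]
The linear model is saturated, and so it is correctly specified. Evaluate it at $x=0$. Since $q_2(1/2,\tau;x)=-x+\sigma\Phi^{-1}(2\tau)$, we get $H(0,y_2)=\Phi(y_2/\sigma)/2$. Both groups have the same marginal distribution of $Y_2$, so letting $u\to1$ gives
\[
H(\infty,y_2)=\tfrac12\Phi((y_2-1)/\sigma)+\tfrac12\Phi((y_2+1)/\sigma).
\]
The mass of $\{y_1>0,\ |y_2|\leq1/2\}$ is about $-0.45$ for $\sigma=1/4$, and it tends to $-1/2$ as $\sigma\to0$.
\end{example}

This is not a small sample problem. When the covariates are group indicators, GM's regressions split by group. Each groupwise fit is an iterated sample quantile, which is consistent by the Glivenko--Cantelli theorem. The incoherent map in Example \ref{ex1} is therefore the probability limit of the fit at $x=0$.

The next result identifies all the restrictions that survive averaging.

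\begin{proposition}\label{hull}
A bivariate noncrossing map is a locally uniform limit of convex combinations of coherent maps if and only if
\begin{equation}\label{lip}
0\leq H(y_1',y_2)-H(y_1,y_2)\leq H_1(y_1')-H_1(y_1)\qquad\text{for all } y_1<y_1' \text{ and all } y_2 .
\end{equation}
In that case every rectangle has mass at least $-1/2$.
\end{proposition}

By Example \ref{ex1}, the constant is sharp already with two groups.

We now give an exact condition for coherence. Call $q$ \emph{smooth} if it is infinitely differentiable with $dq_1/du>0$ and $\partial q_2/\partial\tau>0$. Let a prime denote $\partial/\partial\tau$, and for each vertex $x_i$ define
\[
r_i=q_2'(u,\tau;x_i),\qquad \theta_i=-\frac{1}{r_i}\frac{\partial q_2(u,\tau;x_i)}{\partial u},\qquad \kappa_i=\frac{r_i'}{r_i}.
\]
For a coherent map, $\theta_i$ is the probability of $Y_2\leq q_2$ given $Y_1=q_1$.

\begin{proposition}\label{edge}
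Suppose the bivariate linear model is smooth and noncrossing at the vertices of $\X$. It is coherent on $\X$ if and only if, for all $0<\tau<u<1$, we have $\theta_i'\geq0$ at every vertex and
\begin{equation}\label{edgeineq}
\Big(\sqrt{\theta_i'}+\sqrt{\theta_l'}\Big)^2+(\theta_i-\theta_l)(\kappa_i-\kappa_l)\geq0
\end{equation}
for every edge $[x_i,x_l]$ of $\X$.
\end{proposition}

Note that $\theta_i$ depends only on the copula at $x_i$. Hence \eqref{edgeineq} holds when the vertices share a copula, as in GM's location shift design. Suppose instead that $\theta_i\neq\theta_l$ at some $(u,\tau)$. Replacing $Y_2$ by an increasing transformation $g(Y_2)$ in group $i$ leaves $\theta_i$ unchanged and adds $r_i\ddot g/\dot g$ to $\kappa_i$, where dots are derivatives of $g$. At a given point this term can take any value while $g$ and $\dot g$ stay uniformly close to the identity and to one. An arbitrarily small change of one margin then violates \eqref{edgeineq}.

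\section{The general multivariate model}\label{multivariate}

\subsection{The model}

Fix the order of the $m$ outcomes. It is convenient to index the model by the products $t_j=\tau_1\cdots\tau_j$ of GM's sequential quantile indices. Put $t_0=1$ and
\[
\T=\{t\in\R^m:1>t_1>\dots>t_m>0\}.
\]

\begin{definition}
A continuous map $q:\T\to\R^m$ is \emph{noncrossing} if each $q_j$ depends only on $(t_1,\dots,t_j)$ and is, in $t_j$, an increasing bijection from $(0,t_{j-1})$ onto $\R$. Write its inverse as
\[
q^{-1}(y)=\big(H_1(y_1),H_2(y_1,y_2),\dots,H_m(y)\big),\qquad H:=H_m .
\]
A noncrossing map is \emph{coherent} if $H$ is a distribution function. It is \emph{smooth} if it is infinitely differentiable and $\partial q_j/\partial t_j>0$ for all $j$.
\end{definition}

The $\tau$-quantile graph is $\{q(t):t_m=\tau\}=\{H=\tau\}$. As $y_j$ runs over $\R$, $H_j$ increases from $0$ to $H_{j-1}$, where $H_0=1$. For a coherent map, $H_j$ is therefore the distribution function of $(Y_1,\dots,Y_j)$, and $q$ collects GM's sequential quantiles. Conversely, every distribution with a positive density yields a coherent map.

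A smooth map is coherent if and only if its \emph{implied density} $h=\partial_1\cdots\partial_mH$ is nonnegative. To see sufficiency, integrate $h$ over a box and send the lower endpoints to $-\infty$ one at a time. Since $0<H\leq H_j$, this gives $H(y)=\int_{(-\infty,y]}h$. Sending $y_m,\dots,y_1$ to $+\infty$ in turn shows that the total mass is one.

\begin{assumption}\label{lin}
The set $\X\subset\R^k$ is the convex hull of finitely many points, and
\[
q_j(t;x)=\alpha_j(t)+x^\top\beta_j(t),\qquad j=1,\dots,m .
\]
The map $q(\cdot\,;x)$ is noncrossing at every vertex of $\X$.
\end{assumption}

Under Assumption \ref{lin} the map is noncrossing at every $x\in\X$, and it is smooth on $\X$ if it is smooth at the vertices. We write $H(y;x)$ and $h(y;x)$ for the implied functions.

\subsection{Where coherence must be checked}

\begin{theorem}\label{faces}
Let $m\geq2$ and $d_m=3\cdot2^{m-1}-m-3$.
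\begin{itemize}
\item[(i)] If a smooth model satisfying Assumption \ref{lin} is coherent on every face of $\X$ of dimension at most $d_m$, then it is coherent on $\X$.
\item[(ii)] Let $\X\subset\R^k$ be any polytope of dimension $k$, with $1\leq k\leq d_m$, and let $x^0$ be any interior point. There is a smooth model satisfying Assumption \ref{lin} that has a positive implied density at every boundary point of $\X$ and is not coherent at $x^0$.
\end{itemize}
\end{theorem}

The bound in (i) does not depend on the number of covariates. Taking $k=d_m$ in (ii) shows that it cannot be lowered. For instance, with three outcomes and at most six covariates, even coherence on the entire boundary of the design is not enough.

The proof of (i) holds fixed $d_m$ affine functions of $x$. On the resulting slice of $\X$, the implied density at a given $t$ has the sign of an affine function. The proof of (ii) starts from a density with an isolated zero, and finds a $d_m$-dimensional family of covariate effects along which that zero is a strict minimum.

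\subsection{What coherence at the vertices guarantees}

For two outcomes, \eqref{lip} shows that $H$ at least remains monotone. With three outcomes this fails, even for normal distributions.

\begin{example}\label{ex2}
Let $Z,\varepsilon_2,\varepsilon_3$ be independent standard normals. In two groups $x\in\{0,1\}$, let
\[
Y_1=Z,\qquad Y_2=2(1-x)Z+\sigma\varepsilon_2,\qquad Y_3=2xZ+\sigma\varepsilon_3 .
\]
As $\sigma\to0$, the pair $(q_2,q_3)$ tends to $(2\Phi^{-1}(t_2),0)$ in group $0$ and to $(0,2\Phi^{-1}(t_1t_3/t_2))$ in group $1$. The linear model at $x=1/2$ thus satisfies
\[
\big(\Phi(q_1),\Phi(q_2),\Phi(q_3)\big)\to(t_1,\ t_2,\ t_1t_3/t_2).
\]
The limit is $(0.5,0.45,4/9)$ for $t=(0.5,0.45,0.4)$, and $(0.9,0.5,0.45)$ for $t=(0.9,0.5,0.25)$. For small $\sigma$, raising all three thresholds lowers the implied probability of falling below them from $0.40$ to $0.25$.
\end{example}

The next theorem gives the exact extent of such reversals. It requires no smoothness. Let $\Fib_0=0$, $\Fib_1=1$ and $\Fib_j=\Fib_{j-1}+\Fib_{j-2}$.

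\begin{theorem}\label{monotone}
Let $m\geq3$, and consider models that satisfy Assumption \ref{lin} and are coherent at the vertices of $\X$. Let $x\in\X$.
\begin{itemize}
\item[(i)] If $y\leq y'$ coordinatewise, $\tau=H(y;x)$ and $\tau'=H(y';x)$, then
\begin{equation}\label{reversal}
1-\tau'<(m-1)(1-\tau).
\end{equation}
Every pair $0<\tau'<\tau<1$ satisfying \eqref{reversal} occurs in some such model.
\item[(ii)] If $y$ and $y'$ differ only in the first coordinate, and $y_1<y_1'$, then
\[
-\Fib_{m-1}\leq\frac{H(y';x)-H(y;x)}{H_1(y_1';x)-H_1(y_1;x)}\leq\Fib_{m-1}.
\]
Neither bound can be improved.
\end{itemize}
The sharpness claims hold already at the centroid of a saturated design with $m$ groups, each having a positive density.
\end{theorem}

With three outcomes, (i) allows a point of the median graph to lie below a point of a graph of arbitrarily low level. For a true distribution function the ratio in (ii) lies in $[0,1]$. With ten outcomes, the linear model can bring it arbitrarily close to $-34$.

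\section{Comparison with other approaches}\label{comparison}

Several multivariate methods define a distribution by construction. The vector QR of \citet{CCG16} represents the outcome as a function of the covariates and of a latent vector with a known distribution. Recursive models that condition on the \emph{values} of earlier outcomes, as in \citet{Wei08}, have a representation of the same kind. \citet{TC22} study level curves of a conditional distribution function, but compute them from a fitted vine copula. MQR instead conditions on earlier outcomes lying \emph{below} their quantiles. These events overlap, and so the equations restrict each other.

The closest precedent for Theorem \ref{faces} is \citet{QS12}, who show that aggregation of the single crossing property is governed by a condition on pairs of functions. For $m=2$, coherence is monotonicity in $\tau$ of a ratio of two functions that are affine in $x$. The sufficiency of edges, and with it Proposition \ref{edge}, is an instance of their pairwise principle. The edge theorem of \citet{BHH88} for polytopes of stable polynomials is similar in spirit. Theorem \ref{faces} shows that pairwise checks fail for $m\geq3$, and finds the exact dimension that replaces them.

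Negative masses are also familiar from quasi-copulas, for which the sharp bivariate lower bound is $-1/3$ \citep{NQRU02}. Those results do not apply here. A quasi-copula is monotone and $1$-Lipschitz in every rank. Averages of bivariate MQR maps need be Lipschitz only in the first rank, and for $m\geq3$ they need not be monotone.

Finally, a univariate fit can be repaired by rearrangement, which never increases its $L^p$ distance to the true quantile function \citep{CFG10}. No repair of MQR maps has this guarantee in $L^2$. Let $\bar q=\sum_i\lambda_iq^i$ be an incoherent average of coherent maps, as in Example \ref{ex1}, and let $\tilde q$ be any coherent replacement. For any measure with full support on $\T$ under which the $q^i$ are square integrable,
\[
\sum_i\lambda_i\|\tilde q-q^i\|^2=\sum_i\lambda_i\|\bar q-q^i\|^2+\|\tilde q-\bar q\|^2 .
\]
The last term is positive, so the repair increases the error for at least one possible truth $q^i$.

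\section{Conclusion}\label{conclusion}

In univariate QR, noncrossing at the vertices of the design ensures that the model describes a distribution. In MQR, neither noncrossing nor full validity at the vertices does so. For smooth models, validity must be checked on faces of dimension up to $3\cdot2^{m-1}-m-3$. Validity at the vertices yields only the bounds of Proposition \ref{hull} and Theorem \ref{monotone}.

These results concern the model and hold for any way of choosing its coefficients. For two outcomes, Proposition \ref{edge} gives explicit restrictions that could be tested or imposed in estimation. The sampling theory of such procedures is left for future work.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{hull}}

\begin{proof}
Since $H$ is strictly increasing in $y_2$, condition \eqref{lip} is equivalent to
\[
q_2(u',\tau)\leq q_2(u,\tau)\leq q_2(u',\tau+u'-u),\qquad 0<\tau<u<u'<1 .
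\]
Coherent maps satisfy these inequalities, and convex combinations and limits preserve them. This proves necessity.

For sufficiency, fix a compact set $\mathcal K\subset\T$, a number $M>\max_{\mathcal K}|q_2|$ and an integer $N$. Put $\delta=2M/N$ and $s_l=-M+l\delta$ for $l=1,\dots,N$. By \eqref{lip}, the function $g_l(u)=H(q_1(u),s_l)$ is nondecreasing and $1$-Lipschitz. Also $0<g_l(u)<u$.

Let $U$ be uniform on $(0,1)$. Given $U$, let $D_l$ equal $-M$ with probability $(dg_l/du)(U)$ and $M$ otherwise. Let $\varepsilon$ be an independent standard normal. With $u=H_1(y_1)$, the pair $(q_1(U),D_l+\sigma\varepsilon)$ has distribution function
\[
g_l(u)\,\Phi((y_2+M)/\sigma)+(u-g_l(u))\,\Phi((y_2-M)/\sigma).
\]
It yields a coherent map $q^l$ with $q_1^l=q_1$.

Let $\sigma\to0$. Uniformly on $\mathcal K$, $|q_2^l|\leq M+o(1)$. On the compact subset where $q_2\geq s_l+\delta$, the difference $\tau-g_l(u)$ is positive and bounded away from zero, so $q_2^l\to M$ uniformly there. Likewise $q_2^l\to-M$ uniformly where $q_2\leq s_l-\delta$. At each point at most two indices fall in neither case. Moreover, $-M+\delta\,\#\{l:s_l<q_2\}$ is within $\delta$ of $q_2$. Hence
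\[
\max_{\mathcal K}\Big|\frac1N\sum_lq_2^l-q_2\Big|\leq3\delta+o(1).
\]
Letting $N$ grow and $\mathcal K$ exhaust $\T$ proves sufficiency.

Finally, for $y_2<y_2'$ let $D(u)=H(q_1(u),y_2')-H(q_1(u),y_2)$. Then $0\leq D(u)\leq u$, and $D$ is $1$-Lipschitz by \eqref{lip}. The mass of a rectangle is $D(u')-D(u)\geq-\min\{u,u'-u\}\geq-1/2$.
\end{proof}

\subsection*{Proof of Theorem \ref{faces}}

We use the following notation for mixed derivatives. Let $\A_j$ be the algebra of real polynomials in $z_1,\dots,z_j$ with the relations $z_1^2=\dots=z_j^2=0$, and let $\A_0=\R$. The monomials $z_S=\prod_{i\in S}z_i$, $S\subseteq\{1,\dots,j\}$, form a basis, so $\dim\A_j=2^j$. An element $r$ is invertible if its constant term $r(0)$ is nonzero.

For a function $g$ that is smooth near $0\in\R^m$, put
\[
[g]=\sum_S\partial_Sg(0)\,z_S\in\A_m,\qquad \partial_S=\prod_{i\in S}\partial_i .
\]
By Leibniz's rule, $[g_1g_2]=[g_1][g_2]$. Let $\tp$ extract the coefficient of $z_1\cdots z_m$, so that $\tp[g]=\partial_1\cdots\partial_mg(0)$.

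\begin{lemma}\label{change}
Let $K$ and $\Psi=(\Psi_1,\dots,\Psi_m)$ be smooth near $0$. Suppose $[\Psi_j]=z_jr_j$, with $r_j\in\A_{j-1}$ and $r_j(0)>0$, for every $j$. If $G=K\circ\Psi$, then
\[
\tp[K]=\tp\Big([G]\prod_{j=1}^mr_j^{-1}\Big).
\]
\end{lemma}

\begin{proof}
By Taylor's theorem, $K(w)=\sum_S\partial_SK(0)w_S+\sum_jw_j^2R_j(w)$ with smooth $R_j$. Since $[\Psi_j]^2=0$,
\[
[G]\prod_jr_j^{-1}=\sum_S\partial_SK(0)\,z_S\prod_{j\notin S}r_j^{-1}.
\]
If $S$ is a proper subset, let $l$ be the largest index outside it. The corresponding term does not involve $z_l$, so its top coefficient is zero.
\end{proof}

\begin{proof}[Proof of part (i)]
Suppose $h(y^0;x^0)<0$ for some $y^0$ and some $x^0\in\X$. Put $t(z)=q^{-1}(y^0+z;x^0)$ and $t^0=t(0)$. For $x\in\X$ define
\[
\Psi_x(z)=q(t(z);x)-q(t^0;x),\qquad K_x(z)=H(q(t^0;x)+z;x).
\]
Then $K_x\circ\Psi_x=G$, where $G(z)=t_m(z)$ does not depend on $x$. The map $\Psi_x$ is affine in $x$, and its $j$-th component depends only on $z_1,\dots,z_j$. Hence
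\[
[\Psi_{x,j}]=a_j+z_jr_j,\qquad a_j,r_j\in\A_{j-1},\quad a_j(0)=0,\quad r_j(0)>0,
\]
where $a_j$ and $r_j$ are affine in $x$. In particular $a_1=0$ and $r_1$ is a positive number. For $j\geq2$ write $r_j=p_j+z_1s_j$, where $p_j$ and $s_j$ involve only $z_2,\dots,z_{j-1}$. Thus $p_j$ has $2^{j-2}$ coefficients, and $p_2$ is a positive number.

Let $\X_0$ be the set of $x\in\X$ such that
\begin{equation}\label{slice}
a_j=0\quad(2\leq j\leq m),\qquad p_j=p_2\quad(3\leq j\leq m).
\end{equation}
It contains $x^0$, because $\Psi_{x^0}$ is the identity. The number of scalar affine equations in \eqref{slice} is
\[
\sum_{j=2}^m(2^{j-1}-1)+\sum_{j=3}^m2^{j-2}=d_m .
\]
On $\X_0$ we have $r_j^{-1}=p_2^{-1}(1-z_1s_j/p_2)$ for $j\geq2$, since $z_1^2=0$. Lemma \ref{change} then gives
\[
h(q(t^0;x);x)=\frac{\ell(x)}{r_1p_2^{\,m}},\qquad \ell(x)=\tp\Big([G]\Big(p_2-z_1\sum_{j=2}^ms_j\Big)\Big),\qquad x\in\X_0 .
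\]
The function $\ell$ is affine and negative at $x^0$. It is therefore negative at some vertex $x^*$ of the polytope $\X_0$, and the model is not coherent at $x^*$.

Consider the face of $\X$ that contains $x^*$ in its relative interior. If its dimension exceeded $d_m$, it would contain a segment centered at $x^*$ on which \eqref{slice} holds. This is impossible for a vertex of $\X_0$. So coherence fails on a face of dimension at most $d_m$.
\end{proof}

\begin{proof}[Proof of part (ii)]
The construction has five steps.

\medskip
\noindent\textbf{Step 1. A density with one zero.}
Let $C$ be the distribution function of the density
\[
c(u)=\frac{12}{m}\sum_{j=1}^m(u_j-1/2)^2,\qquad u\in[0,1]^m .
\]
Put $F(y)=C(\Phi(y_1),\dots,\Phi(y_m))$. Its density $f$ vanishes only at the origin, where it has zero gradient and a positive definite Hessian. Moreover, $\partial_SF(0)>0$ for every proper subset $S$ of $\{1,\dots,m\}$.

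Define $\Lambda(a)=\tp([F]a)$, and consider the symmetric form $(a,b)\mapsto\Lambda(ab)$ on $\A_j$, for $1\leq j\leq m-1$. This form is nondegenerate. Indeed, given $a\neq0$, take an inclusion-minimal $S$ such that $z_S$ appears in $a$, and let $b=z_{\{1,\dots,j\}\setminus S}$. Then $ab$ is a nonzero multiple of $z_1\cdots z_j$, and
\[
\Lambda(z_1\cdots z_j)=\partial_{j+1}\cdots\partial_mF(0)>0 .
\]
The form vanishes on $z_1\A_j$, which has half the dimension of $\A_j$. Its signature is therefore $(2^{j-1},2^{j-1})$. Any positive definite subspace extends to one of maximal dimension. We can thus choose nested positive definite subspaces
\[
W_1\subset W_2\subset\dots\subset W_{m-1},\qquad W_j\subset\A_j,\quad\dim W_j=2^{j-1}.
\]

\medskip
\noindent\textbf{Step 2. Second order effects.}
Consider polynomial vector fields $v$ such that $v(0)=0$, $v_1=0$, and $v_j$ depends only on $z_1,\dots,z_j$. Near the origin, the Taylor expansion in $s$ is
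\begin{equation}\label{expand}
F\circ(\mathrm{id}+sv)^{-1}=F-s\,v\cdot\nabla F+s^2R(v)+O(s^3),
\end{equation}
where
\[
R(v)=\sum_{i\leq j}v_i\,\partial_iv_j\,\partial_jF+\frac12\sum_{i,j}v_iv_j\,\partial_i\partial_jF .
\]
The left side of \eqref{expand} is jointly smooth in $(s,z)$, so the expansion may be differentiated in $z$. Define the linear form $L(v)=\tp[v\cdot\nabla F]$ and the quadratic form $Q(v)=\tp[R(v)]$. We claim that $Q$ is positive definite on a space of dimension $d_m+1$.

Identify elements of $\A_{j-1}$ with multilinear polynomials. For $j\geq2$, take
\[
v_j=a_j+z_jw_j+z_j^2b_j,\qquad a_j,b_j\in\A_{j-1},\quad a_j(0)=0,\quad w_j\in W_{j-1}.
\]
The polynomial $b_j$ enters $[R(v)]$ only through $[\partial_jv_j]=w_j+2z_jb_j$. Its contribution to $Q$ is $2\tp(a_jb_jz_j[\partial_jF])$. This equals $2\Lambda(a_jb_j)$, because $a_jb_j$ does not involve $z_j$. Thus
\begin{equation}\label{split}
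Q(v)=Q_0(a,w)+2\sum_j\Lambda(a_jb_j),
\end{equation}
where $Q_0$ is the value of $Q$ when $b=0$.

When $a=b=0$, Lemma \ref{change} shows that the left side of \eqref{expand} has top coefficient $\Lambda(\prod_j(1+sw_j)^{-1})$. Taking the coefficient of $s^2$,
\[
Q_0(0,w)=\Lambda\Big(\sum_{i\leq j}w_iw_j\Big)=\frac12\Lambda\Big(\Big(\sum_jw_j\Big)^2\Big)+\frac12\sum_j\Lambda(w_j^2).
\]
Since the subspaces are nested, $\sum_jw_j\in W_{m-1}$. Hence $Q_0(0,w)>0$ for $w\neq0$.

By nondegeneracy, there is a linear map $a\mapsto a^*$ on $\A_{j-1}$ with $\Lambda(aa^*)=|a|^2$, the sum of squared coefficients. Set $b_j=Na_j^*$. Then \eqref{split} becomes $Q_0(a,w)+2N\sum_j|a_j|^2$, which is positive definite in $(a,w)$ for large $N$. The number of free coefficients in $(a,w)$ is
\[
\sum_{j=2}^m\big(2^{j-1}-1+2^{j-2}\big)=d_m+1,
\]
which proves the claim.

\medskip
\noindent\textbf{Step 3. Removing the first order effects.}
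The kernel of $L$ in this space has dimension at least $d_m\geq k$. So there is a linear family $v_x$, $x\in\R^k$, with $L(v_x)=0$ and $Q(v_x)>0$ for $x\neq0$.

Add to the last component of $v_x$ the polynomial $z_1\cdots z_m\sum_l\gamma_l(x)z_l$. Since $v_x(0)=0$, this changes $v_x\cdot\nabla F$ and $R(v_x)$ by $O(|z|^{m+1})$. Hence $L$ and $Q$ are unchanged. The derivative $\partial_l\partial_1\cdots\partial_m(v_x\cdot\nabla F)(0)$ changes by $2\gamma_l(x)\partial_mF(0)$. As $\partial_mF(0)>0$, we can choose linear functions $\gamma_l$ that make all $m$ of these derivatives zero.

Next multiply the $j$-th component of $v_x$ by $\chi(z_1)\cdots\chi(z_j)$, where $\chi$ is smooth, compactly supported, and equal to one near zero. Put $T_x=\mathrm{id}+v_x$. For small $x$ this is a triangular diffeomorphism of $\R^m$ with $\partial_jT_{x,j}>0$. By \eqref{expand},
\begin{equation}\label{strictmin}
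\partial_1\cdots\partial_m(F\circ T_x^{-1})(y)=f(y)+Q(v_x)+O\big((|y|+|x|)^3\big).
\end{equation}
This is positive for all sufficiently small $(y,x)\neq(0,0)$.

\medskip
\noindent\textbf{Step 4. Positivity at all outcome values.}
Let $\tilde T_x$ be $T_x$ written in the coordinates $u_j=\Phi(y_j)$. Its $j$-th component equals $u_j$ outside a fixed compact subset of $(0,1)^j$. So $\tilde T_x$ and its inverse extend smoothly to the closed cube, jointly in $(u,x)$. In particular,
\[
c(u;x):=\partial_1\cdots\partial_m(C\circ\tilde T_x^{-1})(u)
\]
is continuous for $u\in[0,1]^m$ and small $x$. It differs from the left side of \eqref{strictmin} by a positive factor.

Let $u^0=(1/2,\dots,1/2)$. By \eqref{strictmin}, $c(u;x)>0$ in a punctured neighborhood of $(u^0,0)$. On the rest of the closed cube, $c(u;0)=c(u)>0$. By compactness, there is $\delta>0$ such that
\[
c(u;x)>0\qquad\text{for all } u\in[0,1]^m,\quad 0<|x|\leq\delta .
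\]
After an affine change of covariates, we may assume that $x^0=0$ and that $\X$ lies in the ball of radius $\delta$. Then $c(u;x)$ is bounded away from zero on $[0,1]^m\times\partial\X$.

\medskip
\noindent\textbf{Step 5. The model.}
Replace $c$ by $(c-\eta)/(1-\eta)$, with $0<\eta<3/(4m)$, and keep $T_x$ unchanged. Let $F^\eta$ be the function that replaces $F$. Let $F_j^\eta$ be its limit as $y_{j+1},\dots,y_m\to\infty$, so that $F_0^\eta=1$.

The average of $(s-1/2)^2$ over $[0,b]$ is $b^2/3-b/2+1/4\geq1/16$. The derivative $\partial_jF_j^\eta$ is a positive multiple of an average of $c-\eta$ over intervals of this form in the other $m-1$ coordinates. That average is at least $3/(4m)-\eta>0$. So $F_j^\eta$ increases in $y_j$, with positive derivative, from $0$ to $F_{j-1}^\eta$. It follows that $(F_1^\eta,\dots,F_m^\eta)$ is the inverse of a smooth noncrossing map $q^\eta$.

Define
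\[
q(t;x)=T_x(q^\eta(t))=q^\eta(t)+v_x(q^\eta(t)).
\]
This is a smooth model satisfying Assumption \ref{lin}, and $H(\cdot\,;x)=F^\eta\circ T_x^{-1}$. In the coordinates $u$, its implied density is $c(u;x)+O(\eta)$, uniformly on $[0,1]^m\times\X$. For small $\eta$ it is therefore positive whenever $x\in\partial\X$. At $(u^0,0)$ it equals $-\eta/(1-\eta)<0$.
\end{proof}

\subsection*{Proof of Proposition \ref{edge}}

\begin{proof}
Define $r$ and $\theta$ at any $x\in\X$ by the formulas used at the vertices. Differentiating $H(q_1(u),q_2(u,\tau))=\tau$ gives $\partial_2H=1/r$ and $(dq_1/du)\,\partial_1H=\theta$. A further derivative in $\tau$ gives $(dq_1/du)\,r\,h=\theta'$. So coherence at $x$ means $\theta'\geq0$. Since $d_2=1$, Theorem \ref{faces} reduces the problem to vertices and edges.

At $x=\lambda x_i+(1-\lambda)x_l$ we have $\theta=\omega\theta_i+(1-\omega)\theta_l$, where
\[
\omega=\frac{\lambda r_i}{\lambda r_i+(1-\lambda)r_l},\qquad \omega'=\omega(1-\omega)(\kappa_i-\kappa_l).
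\]
Therefore, for $0<\lambda<1$,
\[
\frac{\theta'}{\omega(1-\omega)}=\frac{\theta_i'}{1-\omega}+\frac{\theta_l'}{\omega}+(\theta_i-\theta_l)(\kappa_i-\kappa_l).
\]
For fixed $(u,\tau)$, $\omega$ runs over $(0,1)$ as $\lambda$ does. When $\theta_i',\theta_l'\geq0$, the infimum of the right side is the left side of \eqref{edgeineq}.
\end{proof}

\subsection*{Proof of Theorem \ref{monotone}}

The sharpness claims rest on the following construction.

\begin{lemma}\label{build}
Let $a_j,b_j,c_j$, $1\leq j\leq m$, be positive numbers, except that $b_1=0$. Put $t_j=b_j+c_j$ and $t_j'=a_j+c_j$. Suppose that $t_1'<1$, that $c_j$, $t_j$ and $t_j'$ are strictly decreasing in $j$, and that each $j\geq2$ satisfies one of the following:
\begin{itemize}
\item[(A)] $a_j<a_{j-1}$ and $b_j<a_j+b_{j-1}$;
\item[(B)] $b_j<b_{j-1}$ and $a_j<b_j+a_{j-1}$.
\end{itemize}
Then there are $m$ distributions with positive densities whose average map $\bar q$ satisfies $\bar q_j(t)=\bar q_j(t')$ for all $j\geq2$.
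\end{lemma}

\begin{proof}
We build a main distribution one coordinate at a time, starting from a standard normal $Y_1$. For its map $q$, let $E_j=\{Y_l\leq q_l(t)\text{ for all }l\leq j\}$, and define $E_j'$ in the same way from $t'$. We maintain $P(E_j\cap E_j')=c_j$, which implies $P(E_j'\setminus E_j)=a_j$ and $P(E_j\setminus E_j')=b_j$. This holds for $j=1$.

Suppose $j$ satisfies (A), and write $E=E_{j-1}$ and $E'=E_{j-1}'$. Give $Y_j$ a positive conditional density that depends only on the indicators of $E$ and $E'$, such that
\[
P(E'\setminus E,\,Y_j\leq0)=a_j,\qquad P(E\cap E',\,Y_j\leq0)=c_j,\qquad P(E,\,Y_j\leq1)=t_j .
\]
This is possible because $0<a_j<a_{j-1}$, $0<c_j<c_{j-1}$ and $c_j<t_j<t_{j-1}$. Then $q_j(t')=0<1=q_j(t)$ and $P(E_j\cap E_j')=c_j$.

We also build an auxiliary distribution for this $j$. Its first $j-1$ coordinates have the main distribution. Its $j$-th coordinate has a positive conditional density such that
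\[
P(E,\,Y_j\leq0)=t_j,\qquad P(E',\,Y_j\leq0)<t_j'.
\]
This is possible because, given the equality, the infimum of the second probability is $\max\{t_j-b_{j-1},0\}$, which is less than $t_j'$ by (A). Its later coordinates are independent standard normals. For this distribution, $q_j(t')>0=q_j(t)$.

In case (B), exchange the roles of $t$ and $t'$. We obtain one main and $m-1$ auxiliary distributions. For every $j\geq2$, the difference $q_j(t')-q_j(t)$ is positive in one of them and negative in another. Multiplying $Y_j$ by a positive constant multiplies $q_j$ by that constant and leaves the other components unchanged. We can therefore rescale each coordinate of each distribution so that, for every $j\geq2$, these differences sum to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{monotone}]
We first prove the bounds and then apply Lemma \ref{build}.

\medskip
\noindent\textbf{Step 1. The bounds.}
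Write $x=\sum_i\lambda_ix_i$ with vertices $x_i$ and positive weights, and let $P_i$ be the distribution at $x_i$. For $y\leq y'$, put $t=q^{-1}(y;x)$, $t'=q^{-1}(y';x)$ and $\Delta_j=t_j'-t_j$. Let
\[
E_{ij}=\{Y_l\leq q_l(t;x_i)\text{ for all }l\leq j\},
\]
and define $E_{ij}'$ from $t'$. These events have $P_i$-probabilities $t_j$ and $t_j'$. Put
\[
a_j=\max_iP_i(E_{ij}'\setminus E_{ij}),\qquad b_j=\max_iP_i(E_{ij}\setminus E_{ij}').
\]
For every $i$ the two probabilities differ by $\Delta_j$. So one vertex attains both maxima, and $a_j-b_j=\Delta_j$. Also $(a_1,b_1)=(\Delta_1,0)$. For $j\geq2$,
\begin{equation}\label{inclusion}
q_j(t;x_i)\leq q_j(t';x_i)\quad\Longrightarrow\quad E_{ij}\setminus E_{ij}'\subseteq E_{i,j-1}\setminus E_{i,j-1}',
\end{equation}
and the same holds with $t$ and $t'$ exchanged.

Since $y_j\leq y_j'$, some vertex satisfies the hypothesis of \eqref{inclusion}. Hence $-\Delta_j\leq b_{j-1}$, and
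\[
b_j=a_j-\Delta_j\leq1-t_j+b_{j-1}.
\]
As $t_j>\tau$ for $j<m$, summing gives $\tau-\tau'=-\Delta_m\leq b_{m-1}<(m-2)(1-\tau)$. This is \eqref{reversal}.

In (ii) we have $y_j=y_j'$ for $j\geq2$, so $-b_{j-1}\leq\Delta_j\leq a_{j-1}$. Apply \eqref{inclusion}, or its counterpart, at the vertex attaining the maxima. Either $b_j\leq b_{j-1}$, and then $a_j=b_j+\Delta_j\leq a_{j-1}+b_{j-1}$, or the same holds with $a$ and $b$ exchanged. By induction,
\[
\max\{a_j,b_j\}\leq\Fib_j\Delta_1,\qquad \min\{a_j,b_j\}\leq\Fib_{j-1}\Delta_1 .
\]
Thus $|\Delta_m|\leq\max\{a_{m-1},b_{m-1}\}\leq\Fib_{m-1}\Delta_1$.

\medskip
\noindent\textbf{Step 2. Sharpness of (i).}
Place the distributions of Lemma \ref{build} at the vertices of a simplex. At its centroid, $y=\bar q(t)$ and $y'=\bar q(t')$ differ only in the first coordinate, with $y_1<y_1'$, and they have levels $t_m$ and $t_m'$. It remains to choose the numbers in the lemma.

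Let $e=(\tau-\tau')/(m-2)$. By \eqref{reversal}, $0<e<1-\tau$. Take $0<\eta<\min\{\tau',(1-\tau-e)/2\}$, and choose
\[
\tau+\eta>t_1>\dots>t_m=\tau,\qquad 1-\tau-\eta>a_1>\dots>a_{m-1}>e+\eta,\qquad a_m=\eta .
\]
Put $c_1=t_1$, $c_j=\tau-(j-1)e$ for $2\leq j\leq m-1$, and $c_m=\tau'-\eta$. Let $b_j=t_j-c_j$. The positivity and monotonicity conditions of the lemma hold, and $t_1'<1$. For every $j\geq2$,
\[
b_j-b_{j-1}<c_{j-1}-c_j\leq a_j,
\]
so (A) holds. Finally, $t_m=\tau$ and $t_m'=\tau'$.

\medskip
\noindent\textbf{Step 3. Sharpness of (ii).}
Take $c_j=2^{-j}$, $(a_1,b_1)=(\epsilon,0)$ and $0<\rho<1$. A step of type (A) sets $a_j=\rho a_{j-1}$ and $b_j=\rho(a_j+b_{j-1})$. A step of type (B) does the same with $a$ and $b$ exchanged. Use (A) at $j=2$. For small $\epsilon$, Lemma \ref{build} applies to any choice of the later steps.

As $\rho\to1$, the two steps become $(a,b)\mapsto(a,a+b)$ and $(a,b)\mapsto(a+b,b)$, and $(a_2,b_2)\to(\epsilon,\epsilon)$. Alternate the types over $j=3,\dots,m-1$, ending with (A). (There are no such steps when $m=3$.) Then
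\[
(a_{m-1},b_{m-1})\to\epsilon\,(\Fib_{m-2},\Fib_{m-1}).
\]
A last step of type (A) gives
\[
\frac{t_m'-t_m}{t_1'-t_1}=\frac{a_m-b_m}{\epsilon}\to-\Fib_{m-1}.
\]
Exchanging the two types at every $j\geq3$ gives the limit $+\Fib_{m-1}$.
\end{proof}

\end{document}
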